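# INDEPENDENT TOKENS AND CANCELLED NOISE: THE WHOLE OUTPUT OF A STOCHASTIC JUMP TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the joint law of all $N$ tokens produced by a stochastic jump transformer whose weights do not depend on $N$. Propagation of chaos makes a few outputs independent, and we ask when all of them can be. On compact convex state spaces, a continuous map between probability measures can be approximated by networks that turn independent inputs into nearly independent outputs, in total variation, exactly when it does not expand Hellinger distance. Two blocks suffice and one does not. For every other map, no permutation-equivariant algorithm achieves this for even a positive fraction of the outputs. The construction lets attention read the noise left by an earlier block. The same mechanism beats Monte Carlo sampling: networks of depth $L$ remain universal with sampling error $O(N^{-1+2^{-L}})$. This rate is optimal, even among arbitrary continuous coefficients, for every finitely supported target other than a point mass or a fair coin.

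## 1 INTRODUCTION

We determine how much control rate attention has over the randomness that it creates. The stochastic jump transformer of Anonymous (2026), cited below as [SJT], updates randomly matched pairs of tokens at rates computed by attention. Its universality theorem describes the conditional law of one output token. A network used as a sampler or particle simulator, however, returns $N$ tokens at once. Our question is what their *joint* law can be. In particular, can tokens that have interacted be independent?

There is a reason to expect otherwise. Suppose the inputs are independent with law $p$ on a finite set, and the outputs should have law $g(p)$. The obvious network reads the empirical frequencies $\hat p$ and samples each output from $g(\hat p)$. The rescaled output frequencies then have limiting covariance

$$\Sigma(g(p))+Dg(p)\,\Sigma(p)\,Dg(p)^{\top},\qquad \Sigma(p)=\operatorname{diag}(p)-pp^{\top}. \tag{1}$$

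Independent outputs would give only the first term. The second is the price of reading the context.

The first term, however, is noise that the network has made itself. The next block receives the realized cloud and can measure it. For example, splitting $N$ identical tokens in the ratio $1:2$ by coin flips misplaces about $N^{1/2}$ tokens. A second block can read the excess and move that many tokens in expectation, leaving about $N^{1/4}$ misplaced. Removing just enough noise produces independence. Removing as much as possible produces a sampling rate that improves with depth.

**Related work.** Proposition D.1 of [SJT] bounds the variance of a test average after one matching round by $C/N$. For prescribed mean-field models, chaos extends to $o(N)$ particles (Ben Arous & Zeitouni, 1999), and Lacker (2023) obtains the sharp relative entropy bound $O(k^2/N^2)$ for $k$ interacting diffusions. These bounds do not give independence when $k$ is proportional to $N$. Baptista et al. (2026) measure particle-count exponents of at most about $1/2$ for learned maps of measures. Adibi et al. (2026) simulate particle samplers by transformers whose weights may depend on $N$.

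The closest statistical work is the comparison of experiments (Le Cam, 1986). We take from it the monotonicity of Hellinger affinity and the idea of adding a missing Gaussian covariance (Hansen & Torgersen, 1974). For smooth parametric models and unrestricted algorithms, that theory already suggests our criterion. Related conversion problems are sample amplification (Axelrod et al., 2024) and Bernoulli factories (Keane & O'Brien, 1994). Repeated square roots occur in batched bandits and parallel load balancing (Perchet et al., 2016; Lenzen et al., 2019), and globally coordinated randomness can beat Monte Carlo rates (Gerber & Chopin, 2015). Those procedures know the population size. Our networks do not, and their marks are independent across pairs.

**Results.** Theorem A identifies the maps that admit independent outputs, with no smoothness or parametric assumption. It shows that two fixed blocks do as well as any equivariant algorithm, and that a positive fraction of independent outputs is no easier to obtain than all of them. Theorem B strengthens the conditional universality of [SJT] with the sampling rate $N^{-1+2^{-L}}$. Theorem B′ gives the matching lower bound through an inverse theorem for sums over random matchings.

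### 1.1 Finite networks: blocks act on a realized cloud

Let $E\subset\mathbb R^d$ be compact and convex, with more than one point. Give $\mathcal P(E)$ the distance $W_1$. Throughout, $N$ is even, and a cloud $(z_1,\dots,z_N)$ has context $\mu^N=N^{-1}\sum_i\delta_{z_i}$.

A *block* is the matching round of [SJT, Algorithm 1] with the linear gate. It streams each token to $\bar z_i=G(\mu^N,z_i)$ and draws a uniform perfect matching. Each pair independently receives a mark $\xi$ from a fixed law on a compact set and makes the jump

$$(\bar z_i,\bar z_l)\longmapsto \Phi(\bar\mu^N,\bar z_i,\bar z_l,\xi)\quad\text{with probability}\quad h\lambda(\bar\mu^N,\bar z_i,\bar z_l,\xi)\in[0,1].$$

Pair rules are exchange symmetric. Unless stated otherwise, $G,\lambda,\Phi$ are *neural*: finite compositions of attention layers and tokenwise ReLU networks, as in [SJT, Appendix A]. They are therefore Lipschitz.

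A *network of depth $L$* consists of $L$ blocks and a tokenwise ReLU readout $E\to E$. The readout uses neither context nor randomness, and can be viewed as the stream of a further block with rate zero. No coefficient depends on $N$. We write $K_\Theta(\mu,z)$ for the law-level conditional kernel and $F_\Theta(\mu)=\int K_\Theta(\mu,z)\,\mu(dz)$ for the law-level output.

### 1.2 Joint output law: the dependence defect

To compare networks with unrestricted methods, define a *sampler* to be a map $\widetilde F:\mathcal P(E)\to\mathcal P(E)$ together with, for each $N$, a Markov kernel from $E^N$ to $E^N$ that commutes with permutations. A network is a sampler with $\widetilde F=F_\Theta$.

Let $Y_1,\dots,Y_N$ be the outputs when the inputs are independent with law $\mu$. For $0<\alpha\le1$, the *dependence defect* is

$$\Delta_\alpha=\limsup_{N\to\infty}\ \sup_{\mu\in\mathcal P(E)}\ \mathrm{TV}\Big(\mathrm{Law}(Y_1,\dots,Y_{\lfloor\alpha N\rfloor}),\ \widetilde F(\mu)^{\otimes\lfloor\alpha N\rfloor}\Big). \tag{2}$$

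A small $\Delta_1$ means that no test applied to the whole output distinguishes it well from an independent sample.

## 2 WHICH MAPS ADMIT INDEPENDENT OUTPUTS?

Write $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for squared Hellinger distance.

**Theorem A (Intrinsic characterization and optimal depth).** *Let $F:\mathcal P(E)\to\mathcal P(E)$ be continuous. The following are equivalent:*

*(i) $H(F(\mu),F(\nu))\le H(\mu,\nu)$ for all $\mu,\nu$.*

*(ii) There are networks $\Theta_n$ of depth two with $F_{\Theta_n}\to F$ uniformly and $\Delta_1(\Theta_n)\to0$.*

*(iii) For some $\alpha\in(0,1]$, there are samplers whose maps converge uniformly to $F$ and whose defects $\Delta_\alpha$ tend to zero.*

*Some maps satisfying (i) cannot be approximated as in (ii) by networks of depth one.*

**Interpretation.** Every continuous $F$ has approximants for which any $o(N)$ outputs are asymptotically independent (Appendix B.2). Theorem A therefore gives a dichotomy: either all outputs can be made independent, or only a vanishing fraction can.

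The class contains the continuous context-free Markov kernels and is closed under composition and mixtures. It also contains many nonlinear maps. Let $b:\mathcal P(E)\to\mathbb R^d$ be any Lipschitz function, and let $F(\mu)$ be the projection onto $E$ of $\mathcal N(b(\mu),\sigma^2I)$. Then $H(F(\mu),F(\nu))\le|b(\mu)-b(\nu)|/(2\sigma)$. Since $W_1\le\operatorname{diam}(E)H$, condition (i) holds once $2\sigma\ge\operatorname{Lip}(b)\operatorname{diam}(E)$.

**Why conservation can obstruct independence.** Suppose $F$ preserves the mean of $\psi\in C(E)$ for every input. Center $\psi$ under $\mu$ and set $\mu_t=(1+t\psi)\mu$. Apply

$$|\langle\psi,P-Q\rangle|\le H(P,Q)\sqrt{2\langle\psi^2,P+Q\rangle}$$

to $P=F(\mu_t)$ and $Q=F(\mu)$. As $t\to0$, condition (i) gives $\operatorname{Var}_\mu\psi\le\operatorname{Var}_{F(\mu)}\psi$. An evolution that conserves energy and reduces its variance at some input thus fails (iii), even if its approximants are allowed to violate conservation.

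**How independence is realized.** Condition (i) says that the second matrix in (1) is dominated by the first. One block samples provisional outputs together with auxiliary random signs. The second cancels the fluctuation of the provisional frequencies and uses the average sign to supply the difference between the two matrices. A little fresh randomness upgrades the resulting central limit theorem to total variation. Exchangeability then transfers the conclusion from frequencies to the full sequence of tokens.

## 3 STOCHASTIC DEPTH: THE OPTIMAL SAMPLING ERROR

We now fix the input cloud and ask how closely the output context $\mu^N_{\rm out}$ can follow its law-level prediction.

**Theorem B (Universality beyond the Monte Carlo rate).** *Let $K:\mathcal P(E)\times E\to\mathcal P(E)$ be jointly continuous, let $\varepsilon>0$, and let $L\ge1$. There are a network of depth $L$ and a constant $C$ such that $\sup_{\mu,z}W_1(K_\Theta(\mu,z),K(\mu,z))\le\varepsilon$ and*

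$$\mathbb E\,W_1\big(\mu^N_{\rm out},F_\Theta(\mu^N)\big)\le C\,N^{-1+2^{-L}} \tag{3}$$

*for every $N$ and every input cloud. If $K$ is constant with a finitely supported value, one can take $K_\Theta=K$.*

The successive rates are $N^{-1/2},N^{-3/4},N^{-7/8},\dots$. All blocks after the first are identical and have context-independent jump maps. Their rates vanish along the law-level evolution, so the mean-field description cannot detect them.

**The converse.** Pair jumps can create some diversity without noise. A block that sends each pair $(z_0,z_0)$ to $(x_0,x_1)$ in random order realizes a fair coin exactly. One might hope to combine such moves with contextual streaming to improve (3). The next theorem rules this out.

**Theorem B′ (At most one square root per block).** *Suppose the support of $\nu\in\mathcal P(E)$ is a disjoint union of two compact sets, one of mass $p\notin\{0,\frac12,1\}$. Apply a network of depth $L$, with arbitrary continuous coefficients and readout, to $N$ copies of one point. For every sequence $\epsilon_N\to0$,*

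$$\mathbb P\Big(W_1(\mu^N_{\rm out},\nu)\le\epsilon_NN^{-1+2^{-L}}\Big)\longrightarrow0 .$$

*In particular, $\liminf_N N^{1-2^{-L}}\,\mathbb E W_1(\mu^N_{\rm out},\nu)>0$.*

Every finitely supported law other than a point mass or a fair coin has an atom of mass outside $\{0,\frac12,1\}$. For each such target, Theorems B and B′ determine the optimal order at every depth.

The proof runs backward through the network. If an integer-valued statistic is known to within $r$ after a block, then all but $O(r^2)$ pair updates must have followed a deterministic additive rule. That rule defines another integer-valued statistic, known to within $O(r^2)$ before the block. After $L$ steps, an error $o(N)$ at the constant input would force $2p$ to be an integer.

## 4 PERSPECTIVE: ATTENTION AS FEEDBACK ON SAMPLING

Networks with the same mean-field kernel can have very different finite-particle behavior. Attention can make the output resemble an independent sample, when Hellinger distance permits, or make its empirical law much more accurate than such a sample. In both cases depth has a role beyond one-token approximation.

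The results have limits. Theorem A makes the defect arbitrarily small, but gives no rate in $N$ and does not assert zero defect for one fixed network. Theorem B′ does not cover targets with connected support. Our embedding dimensions grow with accuracy, and our jumps are not required to conserve momentum or energy.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the constructions and proofs. No numerical experiments are used.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently or formally verified.

## A EXACT LABELS INSIDE THE STATE SPACE

Uniform approximation alone does not control fluctuations of size $N^{-1/2}$, so some operations must be exact. We use three facts.

1. Every continuous function of $(\mu,z)$ is a uniform limit of neural coefficients (Furuya et al., 2025; [SJT, Proposition A.3]).
2. Every continuous piecewise affine map is a ReLU network (Arora et al., 2018). This includes minima, clipping, and projection onto a polytope. Piecewise affine interpolation on regular subdivisions approximates a smooth map on a simplex or cube both uniformly and in Lipschitz seminorm.
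3. If $\Psi(\mu,z)$ is neural, so is $\int\Psi(\mu,z)\,\mu(dz)$. Each context token evaluates $\Psi$ in extra channels, and a head with zero scores averages the results.

Let $\mathcal S_m$ be the probability simplex on $[m]=\{1,\dots,m\}$, with vertices $\mathbf e_a$ and center $\mathbf u$. Hat functions of a fine triangulation give a piecewise affine map $\rho:E\to\mathcal S_m$ and points $y_a\in E$ such that $\rho_a$ vanishes outside a small ball about $y_a$. Call the common radius the *mesh*, and put $\iota p=\sum_ap_a\delta_{y_a}$. Then $W_1(\iota\langle\rho,\mu\rangle,\mu)$ is at most the mesh.

The next lemma uses the disjoint copies and interval selector of [SJT, Lemmas B.6 and B.2]. Rejecting the selector's transition zones makes its output exactly discrete.

**Lemma A.1 (Attaching a label).** *Let $\pi(\mu,z)\in\mathcal S_m$ be neural, with entries at least $\eta>0$. One block attaches a label $A_i\in[m]$ to each token so that:*

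*(a) A tokenwise ReLU network recovers $(z_i,A_i)$ from the new state.*

*(b) Given the cloud and matching, distinct pairs are independent, and $A_i$ has law $\pi(\mu^N,z_i)$.*

*(c) The joint label law of a pair gives mass at least $\eta^2/4$ to each element of $[m]^2$. It is a continuous function of the two vectors $\pi$, and this function depends only on $m$ and $\eta$.*

*Proof.* Choose distinct $\zeta_1,\dots,\zeta_m\in E$ and put $T_az=(1-s)\zeta_a+sz$. For small $s>0$, the sets $T_aE\subset E$ lie in disjoint closed cubes. The map $T_az\mapsto(z,\mathbf e_a)$ therefore has a piecewise affine extension, which gives (a). Stream by $T_1$, so that rejection assigns label $1$.

For each token, divide $[0,1]$ into consecutive intervals of lengths $\ell_a\ge4\delta$, specified below, with endpoints $c_0,\dots,c_m$. Writing $\operatorname{clip}$ for clipping to $[0,1]$, set

$$\chi(u)=\operatorname{clip}\Big(\delta^{-1}\min_a|u-c_a|-1\Big).$$

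A pair draws independent uniforms $(u,u_*)$ and accepts with probability $\min\{\chi(u),\chi_*(u_*)\}$, where $\chi_*$ belongs to the partner. On acceptance the first token moves to

$$T_1z+(1-s)\sum_{a<m}\operatorname{clip}\big((u-c_a)/\delta\big)(\zeta_{a+1}-\zeta_a)\in E,$$

and the second moves symmetrically. If $u$ lies in the $a$th interval and $\chi(u)>0$, this point is exactly $T_az$.

Each interval consists of end pieces of fixed shape and a middle piece of length $\ell_a-4\delta$ on which $\chi=1$. Hence the law of $\chi_*(u_*)$ does not depend on the lengths. The probability of acceptance with $u$ in the $a$th interval is consequently $\kappa\ell_a-\kappa'$, for constants $\kappa=1-3m\delta$ and $\kappa'\in[0,4\delta]$.

Take $\ell_a=(\pi_a+\kappa')/\kappa$ for $a\ge2$, and let $\ell_1$ be the remaining length. This gives (b). For $\delta$ small in terms of $m,\eta$, every middle piece has length at least $\eta/2$, which gives the lower bound in (c). Continuity follows by dominated convergence. All operations applied to $\pi$ are piecewise affine. □

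## B THE INDEPENDENT CLASS AND ITS REALIZATION

We use that $H^2$ is jointly convex, weakly lower semicontinuous, and nonincreasing under Markov kernels. We also use that the total variation distance between two exchangeable laws on $[m]^N$ equals the distance between the laws of their count vectors.

### B.1 Two reductions

Call a count vector *$\eta$-smooth* if, conditionally on some $\sigma$-field, its labels form $N/2$ independent pairs, each taking every value with probability at least $\eta$. The following smoothing argument is of the type used by Röllin & Ross (2015).

**Lemma B.1 (From weak limits to total variation).** *Let $S_n,S_n'$ be $\eta$-smooth count vectors of $N_n\to\infty$ labels. If $(S_n-b_n)/\sqrt{N_n}\Rightarrow Z$ and $(S_n'-b_n)/\sqrt{N_n}\Rightarrow Z'$ for deterministic $b_n$, then*

$$\limsup_n\mathrm{TV}(S_n,S_n')\le C_{m,\eta}\,W_1(Z,Z')^{1/2}.$$

*Proof.* Drop the last coordinate and the index $n$. Fix $a<m$. With probability $2\eta$, a pair can be generated by a fair coin choosing between $(a,m)$ and $(m,m)$. The number $M$ of such pairs is $\mathrm{Bin}(N/2,2\eta)$. A unit shift changes $\mathrm{Bin}(M,\frac12)$ by at most $(1+M)^{-1/2}$ in total variation. Thus $\mathrm{TV}(S,S+\mathbf e_a)\le C/\sqrt N$, and likewise for $S'$.

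Add an independent uniform point of a lattice cube of side $\lceil t\sqrt N\rceil$ to both vectors. For any coupling, the triangle inequality gives

$$\mathrm{TV}(S,S')\le Ct+\mathbb E\min\Big\{1,\frac{|S-S'|_1}{t\sqrt N}\Big\}.$$

Optimal transport cost for a bounded metric is continuous under weak convergence. The upper limit is therefore at most $Ct+CW_1(Z,Z')/t$. Optimize in $t$. □

**Lemma B.2 (A smooth strict contraction).** *A continuous $F$ is a uniform limit of maps $\mu\mapsto\iota g(\langle\rho,\mu\rangle)$, where $g:\mathcal S_m\to\mathcal S_m$ is smooth with entries at least $\tau/m$ for some $\tau\in(0,1)$. Under (i), one can also arrange*

$$Dg(p)\operatorname{Cov}_\mu(\rho)Dg(p)^\top\preceq(1-\tau)\Sigma(g(p)),\qquad p=\langle\rho,\mu\rangle. \tag{4}$$

*Proof.* Let $f(p)=\langle\rho,F(\iota p)\rangle$. Let $\omega$ be random with a smooth density compactly supported in the interior of $\mathcal S_m$, and define

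$$g(p)=(1-\tau)\,\mathbb Ef\big((1-\tau)p+\tau\omega\big)+\tau\mathbf u.$$

Convolution makes $g$ smooth up to the boundary. Uniform continuity of $F$ gives the approximation as the mesh and $\tau$ tend to zero.

Under (i), data processing and joint convexity give $H^2(g(p),g(p'))\le(1-\tau)H^2(p,p')$. Expanding at an interior $p$, for $w$ with zero sum, yields

$$\sum_b\frac{(Dg\,w)_b^2}{g_b}\le(1-\tau)\sum_a\frac{w_a^2}{p_a}.$$

Extend $Dg$ by zero on constant vectors. Given $t\in\mathbb R^m$, take $s=Dg^\top t$ and $w=\Sigma(p)s$. Then $v=s^\top\Sigma(p)s$ equals both $\sum_aw_a^2/p_a$ and $t\cdot Dg\,w$. Since $Dg\,w$ has zero sum, Cauchy–Schwarz gives $v^2\le(1-\tau)v\;t^\top\Sigma(g)t$.

Hence $Dg\,\Sigma(p)Dg^\top\preceq(1-\tau)\Sigma(g)$, including at the boundary by continuity. Jensen's inequality gives $\operatorname{Cov}_\mu(\rho)\preceq\Sigma(p)$, and (4) follows. □

### B.2 Two blocks suffice

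*Proof of (i)⇒(ii).* Fix $m,\tau,\rho,g$ from Lemma B.2 and put $\gamma=\tau^2/(4m)$. For $\epsilon>0$, choose a piecewise affine interpolant $\tilde g$ with

$$\|\tilde g-g\|_\infty+\operatorname{Lip}(\tilde g-g)\le\epsilon.$$

Its entries remain at least $\tau/m$. We construct a network with law-level output $\iota q$, where $q=\tilde g(\langle\rho,\mu\rangle)$, and show that its defect tends to zero with $\epsilon$.

**The blocks.** Write $\hat p=\langle\rho,\mu^N\rangle$ for the input statistics. By Lemma A.1, the first block attaches a label $(B_i,\sigma_i)\in[m]\times\{-1,1\}^m$ with law $\tilde g(\hat p)\otimes\mathrm{Unif}$. The second block can read the original context, the frequencies $\hat b$ of the $B_i$, and the average sign $\bar\sigma$. It attaches a label in $[m]$ with law

$$\pi_i=\Pi\Big[(1-\gamma)(\mathbf e_{B_i}-\hat b)+\tilde g(\hat p)+\Psi(\mu^N,\bar\sigma)\Big]. \tag{5}$$

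Here $\Pi$ projects onto $\{\pi\in\mathcal S_m:\min_a\pi_a\ge\gamma\tau/(2m)\}$. The neural term $\Psi$, chosen next, has zero sum and satisfies $\Psi(\mu,0)=0$. The readout sends the second label $a$ to $y_a$.

At law level, $\hat b=q$ and $\bar\sigma=0$. Thus (5) becomes $(1-\gamma)\mathbf e_B+\gamma q$, and the output law is $\iota q$.

**The missing covariance.** Let $V(\mu)$ be half the covariance of the sum of the two signs in a first-block pair at context $\mu$. Let $\Gamma(\mu)$ be half the covariance of the count vector of a law-level second-block pair given $(B,B_*)$, averaged over $(B,B_*)\sim q\otimes q$.

By Lemma A.1(c), both matrices are continuous in $\mu$ and do not depend on $\Psi$. Moreover, $V$ is positive definite and $\operatorname{tr}V\le2m$. At law level each second label equals $B$ with probability at least $1-\gamma$, so $\operatorname{tr}\Gamma\le4\gamma=\tau^2/m$.

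On vectors with zero sum, $\Sigma(g)\succeq(\tau/m)I$. Equation (4) therefore shows that

$$R(\mu)=\Sigma(g(p))-Dg(p)\operatorname{Cov}_\mu(\rho)Dg(p)^\top-\Gamma(\mu)\succeq0. \tag{6}$$

All three matrices annihilate constants. Hence $A=R^{1/2}V^{-1/2}$ is continuous, has columns of zero sum, and satisfies $AVA^\top=R$.

Approximate $A$ uniformly by a neural coefficient. Approximate matrix–vector multiplication in Lipschitz seminorm by a piecewise affine map, subtract its value at the zero vector, and project onto the zero-sum subspace. This gives a neural $\Psi$ with

$$|\Psi(\mu,w)-A(\mu)w|\le\epsilon|w|,\qquad w\in[-1,1]^m. \tag{7}$$

**The joint law.** Choose $N_n\to\infty$ and input laws $\mu_n$ attaining the upper limit in (2). By compactness, assume $\mu_n\to\mu$. Write $p_n=\langle\rho,\mu_n\rangle$ and $q_n=\tilde g(p_n)$, and let $S$ count the second labels. Define

$$Z_1=\sqrt N(\hat p-p_n),\qquad Z_2=\sqrt N\,\bar\sigma,\qquad Z_3=N^{-1/2}\Big(S-\sum_i\pi_i\Big).$$

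The first is a normalized sum of independent, bounded, centered vectors. So are the second and third, conditionally on the cloud and matching at the start of their blocks. The respective covariances converge in probability to $\operatorname{Cov}_\mu(\rho)$, $V(\mu)$, and $\Gamma(\mu)$. For the last limit, note that $\pi_i=(1-\gamma)\mathbf e_{B_i}+\gamma q+o_{\mathbb P}(1)$ uniformly in $i$, and that the pair types of a uniform matching have limiting frequencies $q\otimes q$.

Apply the Lindeberg theorem to conditional characteristic functions, starting with $Z_3$. The triple converges to independent centered Gaussians with these covariances.

With probability tending to one, the projection in (5) is inactive for every token. Its first term then sums to zero over $i$. Consequently

$$\frac{S-Nq_n}{\sqrt N}=Dg(p)Z_1+A(\mu)Z_2+Z_3+\mathcal E,\qquad |\mathcal E|\le\epsilon(|Z_1|+|Z_2|)+o_{\mathbb P}(1).$$

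The left side is tight. By (6), each subsequential limit is within $\epsilon(1+\sqrt{2m})$ of $\mathcal N(0,\Sigma(g(p)))$ in $W_1$.

Multinomial counts with parameter $q_n$ have limit $\mathcal N(0,\Sigma(\tilde g(p)))$ under the same normalization. The distance between these two Gaussians tends to zero with $\epsilon$, uniformly in $p$. Both count vectors are $\eta$-smooth with $\eta=(\gamma\tau/(4m))^2$, which does not depend on $\epsilon$. Lemma B.1 and exchangeability show that $\Delta_1\to0$ as $\epsilon\to0$. □

For arbitrary continuous $F$, use only the first block and read out $y_{B_i}$. Then $\mathbb E|\hat b-q|^2\le C/N$. Sampling $k$ labels from $\hat b$ with or without replacement differs by at most $2mk/N$ in total variation (Diaconis & Freedman, 1980). Also $H^2(\hat b^{\otimes k},q^{\otimes k})\le Ck|\hat b-q|^2$. This proves the assertion in Section 2 about $k=o(N)$ outputs.

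### B.3 A positive fraction forces contraction

The implication (ii)⇒(iii) is immediate.

*Proof of (iii)⇒(i).* Let $F_n$ be the maps of the samplers. Independently label each output $y$ with law $Q(y)=(1-\tau)\rho(y)+\tau\mathbf u$. Put $f_n(\mu)=\langle Q,F_n(\mu)\rangle$ and $f(\mu)=\langle Q,F(\mu)\rangle$. Let $d_n$ be the defect (2) of all $N$ labels relative to $f_n$.

**From a fraction to all labels.** We claim that $d_n\to0$. Otherwise, along a subsequence, there are $N_n\to\infty$ and $\mu_n$ for which the full distance stays bounded below, while the distance for the first $k=\lfloor\alpha N_n\rfloor$ labels tends to zero. Assume $q_n=f_n(\mu_n)\to q$.

Let $\hat q$ and $\hat q'$ be the frequencies of all labels and of the first $k$. Then $\sqrt k(\hat q'-q_n)\Rightarrow\mathcal N(0,\Sigma(q))$. Given $\hat q$, exchangeability makes the first $k$ labels a sample without replacement. Thus $\hat q\to q$ in probability. By the hypergeometric central limit theorem, the conditional characteristic function of $\sqrt k(\hat q'-\hat q)$ converges in probability to that of $\mathcal N(0,(1-\alpha)\Sigma(q))$.

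This deterministic limit never vanishes, so dividing characteristic functions gives $\sqrt{N_n}(\hat q-q_n)\Rightarrow\mathcal N(0,\Sigma(q))$. The label counts and the multinomial counts are both $(\tau/m)^2$-smooth. Lemma B.1 makes the full distance tend to zero, a contradiction.

**From all labels to contraction.** Let $\mathcal A(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. The angle $\theta=\arccos\mathcal A$ is a metric, and $H=2\sin(\theta/2)$. Suppose

$$\theta(f(\mu),f(\nu))>s\theta_0,\qquad \theta_0=\theta(\mu,\nu)>0,\quad s>1.$$

The same holds for $f_n$ when $n$ is large. Join $\sqrt{d\mu}$ to $\sqrt{d\nu}$ by a great-circle arc in $L^2(\mu+\nu)$. Its points are square roots of probability densities. Divide it into $J=\lfloor\sqrt N\rfloor$ equal pieces. By the triangle inequality, the endpoints $\mu',\nu'$ of some piece satisfy $\theta(f_n(\mu'),f_n(\nu'))\ge s\theta_0/J$.

The two input product laws have affinity $\cos^N(\theta_0/J)$. By data processing, the actual label laws have at least this affinity. The target product laws have affinity at most $\cos^N(s\theta_0/J)$. Changing one argument by $t$ in total variation changes affinity by at most $\sqrt{2t}$. Letting $N\to\infty$ gives

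$$e^{-\theta_0^2/2}\le e^{-s^2\theta_0^2/2}+2\sqrt{2d_n},$$

which fails for large $n$. Hence $f$, and therefore $\iota f$, does not expand $H$. Let the mesh and $\tau$ tend to zero. Lower semicontinuity gives (i). □

### B.4 One block does not suffice

Choose distinct $x_0,x_1\in E$ and a Lipschitz $\varphi:E\to[0,1]$ with $\varphi(x_j)=j$. Put $\mu_p=(1-p)\delta_{x_0}+p\delta_{x_1}$ and

$$F_*(\mu)=\mu_{q(\langle\varphi,\mu\rangle)},\qquad q(p)=\sin^2\big(\arcsin\sqrt p+\pi/12\big).$$

The angle between two Bernoulli laws is the absolute difference of their values of $\arcsin\sqrt p$. Thus $F_*$ satisfies (i). On $I=[\sin^2(\pi/24),\sin^2(\pi/12)]$ we have

$$0<p<q\le\tfrac14,\qquad q'>0,\qquad (q')^2p(1-p)=q(1-q). \tag{8}$$

**Proposition B.3 (A one-block obstruction).** *No networks $\Theta_n$ of depth one satisfy both $F_{\Theta_n}\to F_*$ uniformly and $\Delta_1(\Theta_n)\to0$.*

*Proof.* Suppose they do. Consider a pair with $J$ inputs at $x_1$ and the rest at $x_0$, updated by $\Theta_n$ in context $\mu_p$. Let $s$ be the sum of $\varphi$ over its two outputs. The means $M_j(p)=\mathbb E[s\mid J=j]$ are Lipschitz in $p$. For $J\sim\mathrm{Bin}(2,p)$,

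$$g_n(p):=\tfrac12\mathbb EM_J(p)=\langle\varphi,F_{\Theta_n}(\mu_p)\rangle\longrightarrow q(p)$$

uniformly. Since $\int_I(g_n'-q')\to0$, there are $p_n\in I$ at which all $M_j$ are differentiable and $g_n'(p_n)\ge q'(p_n)-o(1)$.

Fix $n$ and use independent inputs of law $\mu_p$, with $p=p_n$. The types of the $N/2$ pairs are independent copies of $J$, and the empirical context parameter is half their average. Apply the delta method to the type frequencies and the conditional central limit theorem to the pair outcomes. They show that $N^{-1/2}\sum_i(\varphi(Y_i)-g_n(p))$ converges to a centered Gaussian of variance

$$v_n=\tfrac12\operatorname{Var}\Big(s+\tfrac J2\,\mathbb EM_J'(p)\Big)=g_n'(p)^2p(1-p)+\tfrac12\min_{a,b}\mathbb E(s-a-bJ)^2. \tag{9}$$

The second equality is linear regression on $J$, using

$$g_n'(p)=\frac{\operatorname{Cov}(s,J)}{2p(1-p)}+\tfrac12\mathbb EM_J'(p).$$

Independent outputs would give a Gaussian of variance $q(p_n)(1-q(p_n))+o(1)$. By lower semicontinuity, the two Gaussians are within $\Delta_1(\Theta_n)$ in total variation. Equations (8) and (9) force the minimum in (9) to tend to zero.

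Pass to a subsequence along which $p_n$ and the law of $(s,J)$ converge. In the limit each output has law $\mu_{q(p)}$, so $s\in\{0,1,2\}$. Also $s$ is affine in $J$, which takes all three values. Hence $s$ is one of $0,1,2,J,2-J$. Then $q(p)=\frac12\mathbb Es\in\{0,\frac12,1,p,1-p\}$, contradicting (8). □

This completes the proof of Theorem A.

## C NOISE CANCELLATION WITH A FIXED RESERVE

To remove a given excess, the natural jump probability divides it by the mass available to move. ReLU networks cannot divide exactly, and a fixed relative error would leave noise of order $N^{-1/2}$. We avoid division by keeping a reserve of known mass at each output point.

*Proof of Theorem B.* Approximate $(1-\tau)\langle\rho,K(\mu,z)\rangle+\tau\mathbf u$ by a neural coefficient $k(\mu,z)\in\mathcal S_m$, projected so that all entries are at least some $2\eta>0$. Choose the approximations so that $W_1(\iota k,K)\le\varepsilon$ uniformly. For a constant finitely supported kernel, use its atoms and weights exactly.

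The first block attaches a label in $[m]\times\{0,1\}$. It gives $(a,1)$ probability $\eta$ and $(a,0)$ probability $k_a-\eta$. Tokens with second coordinate $1$ form the reserve. The readout sends both $(a,0)$ and $(a,1)$ to $y_a$.

Let $\hat q_a$ be the current fraction of tokens with first coordinate $a$, and let $r_a$ be the fraction with label $(a,1)$. The original states remain recoverable, so every later block can compute exactly the excess

$$x=\hat q-\int k(\mu^N,z)\,\mu^N(dz),\qquad \sum_ax_a=0.$$

Each later block has identity stream. Its mark selects one member of the pair and a destination $b\in[m]$, both uniformly. The proposed jump changes that member's label to $(b,1)$. It is accepted with probability

$$\min\{1,\ 2\eta^{-1}(x_a-x_b)_+\}$$

if the member has label $(a,1)$, and with probability zero otherwise. This rule is exchange symmetric and piecewise affine in the excess and the recovered labels. At law level $x=0$, so $K_\Theta=\iota k$.

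Condition on the current cloud and matching. The expected fraction of tokens moved from $a$ to $b$ is

$$\frac{r_a}{\eta m}(x_a-x_b)_++O(|x|^2).$$

With $r_a$ replaced by $\eta$, the main terms give net change $m^{-1}\sum_b(x_b-x_a)=-x_a$ at $a$. Pairs are independent, and each moves with probability at most $C|x|$. With $\mathbb E'$ denoting this conditional expectation, the new excess therefore satisfies

$$|\mathbb E'x^+|\le C\big(|x|^2+|r-\eta\mathbf 1|^2\big),\qquad \mathbb E'|x^+-\mathbb E'x^+|^2\le C|x|/N. \tag{10}$$

After the first block, Lemma A.1(b) gives $\mathbb E(|x|^2+|r-\eta\mathbf 1|^2)\le C/N$. This bound persists through each later block, with a larger constant, because the fraction moved has conditional second moment at most $C(|x|^2+|x|/N)$.

Let $a_j=\mathbb E|x|$ after block $j$. Equation (10) and Jensen's inequality give

$$a_1\le CN^{-1/2},\qquad a_{j+1}\le C_j\big(N^{-1}+\sqrt{a_j/N}\big).$$

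By induction, $a_L\le CN^{-1+2^{-L}}$. The distance in (3) is at most $\operatorname{diam}(E)|x|_1$, which finishes the proof. □

## D THE LOWER BOUND AT EVERY DEPTH

### D.1 Concentrated matching sums are almost additive

We use the Kolmogorov–Rogozin inequality in the following form (Rogozin, 1961). For independent integer-valued variables $T_g$ with independent copies $T_g'$,

$$\max_j\mathbb P\Big(\sum_gT_g=j\Big)\le C\Big(\sum_g\mathbb P(T_g\ne T_g')\Big)^{-1/2}, \tag{11}$$

where $C$ is absolute. The decoding step below is in the spirit of linearity testing (Blum et al., 1993).

**Lemma D.1 (An inverse theorem).** *Let $N\ge8$ and $r\ge1$. Attach independent random variables $s_{il}\in[-b,b]$ to the unordered pairs in $[N]$, and draw an independent uniform matching $\mathcal M$. Suppose that, with probability at least $\beta>0$,*

$$\Big|\sum_{\{i,l\}\in\mathcal M}s_{il}-cN\Big|\le r\quad\text{and}\quad\#\{\{i,l\}\in\mathcal M:s_{il}\notin\mathbb Z\}\le r.$$

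*Then there are integers $k,n_1,\dots,n_N$, bounded by $C=C(b,\beta)$, such that for uniformly chosen distinct $I,J$,*

$$\mathbb P(s_{IJ}\ne n_I+n_J+k)\le\frac{Cr^2}N,\qquad\Big|\sum_in_i-\big(c-\tfrac k2\big)N\Big|\le Cr^2. \tag{12}$$

*Proof.* We begin with a second-moment bound. Choose uniformly $\lfloor N/t\rfloor$ disjoint groups of size $t\in\{2,4\}$. Let $W=\sum_gw_g$, where the weights in $[0,1]$ are attached to subsets, are independent on disjoint subsets, and are independent of the grouping. For two different groups, nonnegativity gives

$$\mathbb Ew_gw_{g'}\le(\mathbb Ew_g)^2\binom Nt\Big/\binom{N-t}t\le(1+C/N)(\mathbb Ew_g)^2.$$

Thus $\operatorname{Var}W\le C\,\mathbb EW$. By Chebyshev's inequality, for $a\ge1$,

$$\mathbb P(W\le a)\ge\beta/2\quad\Longrightarrow\quad\mathbb EW\le Ca. \tag{13}$$

Applying (13) to the noninteger matched pairs gives $\mathbb P(s_{IJ}\notin\mathbb Z)\le Cr/N$. Let $t_{il}$ be $s_{il}$ rounded to a nearest integer, and let $T$ be the matching sum of the $t_{il}$. Then $\mathbb P(|T-cN|\le2r)\ge\beta$.

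Generate $\mathcal M$ by first choosing groups of four, with at most one leftover pair, and then pairing each group uniformly. Given the groups, their sums $T_g$ are independent. Put $w_g=\mathbb P(T_g\ne T_g'\mid g)$. By (11),

$$\mathbb P(|T-cN|\le2r\mid\text{groups})\le Cr/\sqrt W.$$

The left side is at least $\beta/2$ with probability at least $\beta/2$. Hence (13) gives $\mathbb Ew_g\le Cr^2/N$.

Two independent pairings of a group differ with probability $2/3$, and then they share no edge. For uniformly chosen distinct $I,J,A,B$, it follows that

$$\mathbb P(t_{IJ}+t_{AB}\ne t_{IA}+t_{JB})\le Cr^2/N.$$

Fix $A,B$ and the values on all edges meeting them so that the conditional probability obeys the same bound. Set $u_i=t_{iA}-t_{AB}$ and $n_i=t_{iB}$, with both zero for $i\in\{A,B\}$. Allowing $I,J$ to equal $A$ or $B$ costs at most $4/N$, so

$$\mathbb P(t_{IJ}\ne u_I+n_J)\le Cr^2/N.$$

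Since $t_{IJ}=t_{JI}$, we obtain $\mathbb P(u_I-n_I\ne u_J-n_J)\le Cr^2/N$. Fixing a suitable $J$ gives an integer $k$ with $\mathbb P(u_I\ne n_I+k)\le Cr^2/N$. This proves the first bound in (12).

By Markov's inequality, with probability greater than $1-\beta$, at most $Cr^2$ matched pairs violate $s_{il}=n_i+n_l+k$. This event meets the event in the hypothesis. Summing over a matching in their intersection proves the second bound. □

### D.2 Propagating an integer statistic backward

For $\varphi\in C(E)$ and $c\in\mathbb R$, define

$$R_{\varphi,c}(z_1,\dots,z_N)=\Big|\sum_i\varphi(z_i)-cN\Big|+\#\{i:\varphi(z_i)\notin\mathbb Z\}.$$

**Lemma D.2 (One block backward).** *Let $Z^N$ be random clouds whose contexts converge in probability to a deterministic $\mu$. Let $Z^{N,+}$ result from one fixed block with continuous coefficients. Suppose $r_N\ge1$, $r_N^2=o(N)$, and*

$$\limsup_N\mathbb P\big(R_{\varphi,c}(Z^{N,+})\le r_N\big)>0.$$

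*Then there are $\varphi'\in C(E)$, $c'\in c+\frac12\mathbb Z$, and $C$ such that*

$$\limsup_N\mathbb P\big(R_{\varphi',c'}(Z^N)\le Cr_N^2\big)>0.$$

*Proof.* There are $\beta>0$, a subsequence, and sets $\mathcal G_N$ of input clouds with the following properties. Each $\mathcal G_N$ has probability at least $\beta$. Its clouds have contexts uniformly $o(1)$ from $\mu$. Conditionally on any of them, the event in the hypothesis has probability at least $\beta$.

Fix a cloud in $\mathcal G_N$. Draw a mark and gate for every potential pair, and let $s_{il}$ be the sum of $\varphi$ over its two outputs. Lemma D.1 supplies $k,n_1,\dots,n_N$. By (12), the average of the $n_i$ is $c-k/2+o(1)$. By Markov's inequality, all but $Cr_N^2$ indices $i$ satisfy

$$\mathbb E|s_{iJ}-n_i-n_J-k|\le\tfrac18, \tag{14}$$

where $J$ is uniform among the other indices.

Let $\bar s(\nu,z,w)$ be the expected sum of $\varphi$ over the outputs of $(z,w)$ in context $\nu$, including streaming. It is continuous by dominated convergence, and hence uniformly continuous. Put $\psi(z)=\int\bar s(\mu,z,w)\,\mu(dw)$. Then $\mathbb Es_{iJ}=\psi(z_i)+o(1)$, uniformly in $i$ and over $\mathcal G_N$. For large $N$, each index satisfying (14) therefore obeys

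$$|\psi(z_i)-c-k/2-n_i|\le\tfrac14.$$

Choose a continuous function $\operatorname{rd}:\mathbb R\to\mathbb R$ equal to $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$. Set

$$\varphi'=\operatorname{rd}(\psi-c-k/2),\qquad c'=c-k/2.$$

Then $\varphi'(z_i)=n_i$ for all but $Cr_N^2$ indices. Boundedness and (12) give $R_{\varphi',c'}\le Cr_N^2$.

The pair $(\varphi',c')$ depends on the cloud and on $N$ only through the bounded integer $k$. One value of $k$ occurs with probability bounded below along a further subsequence. □

*Proof of Theorem B′.* By [SJT, Proposition D.1], a continuous block sends contexts converging in probability to contexts converging in probability to their law-level image. Every intermediate cloud thus meets the convergence hypothesis of Lemma D.2.

Choose a Lipschitz function equal to $1$ near the part of $\operatorname{supp}\nu$ with mass $p$, and equal to $0$ near the other part. Let $\varphi$ be its composition with the readout. A token with noninteger $\varphi$ is read out at a distance from $\operatorname{supp}\nu$ that is bounded below. The cloud after block $L$ therefore satisfies

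$$R_{\varphi,p}\le CN\,W_1(\mu^N_{\rm out},\nu).$$

If the theorem fails, then $R_{\varphi,p}\le r_N$ with probability bounded below along a subsequence, where $r_N=\max\{1,C\epsilon_NN^{2^{-L}}\}$. Since $r_N^{2^L}=o(N)$, Lemma D.2 applies $L$ times. It gives $\varphi_0\in C(E)$ and $c_0\in p+\frac12\mathbb Z$ with $R_{\varphi_0,c_0}=o(N)$ at the input, along a subsequence.

For $N$ copies of $z_0$, however,

$$R_{\varphi_0,c_0}=N|\varphi_0(z_0)-c_0|+N\,\mathbf 1_{\{\varphi_0(z_0)\notin\mathbb Z\}}.$$

Thus $c_0$ is an integer and $p\in\frac12\mathbb Z$, contrary to the hypothesis. The bound in expectation follows by Markov's inequality. □
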